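# The Boosting Rate of Balanced Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Nielsen (2009) showed that one boosting algorithm, ULS, minimizes a wide class of convex surrogates, with an explicit rate under weak learning. For their balanced losses and edges at least $\gamma$, this rate is $O(1/(\gamma^2\varepsilon^2))$ rounds to reach training error $\varepsilon$. We replace it by two formulas, one for classical and one for totally corrective updates. For every smooth balanced loss, both are tight up to universal constants as $\gamma\to0$. With totally corrective updates, $\varepsilon^{-2}$ becomes $\varepsilon^{-1}$ for the balanced square loss, $\varepsilon^{-1/2}$ for Matsushita's loss and $\ln^2(1/\varepsilon)$ for the logistic loss. No loss of the class does better than the logistic loss, so none attains the rate of AdaBoost.

## 1 Introduction

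This paper determines how the choice of a balanced convex loss affects the worst-case speed of boosting.

We start from the main result of Nock and Nielsen [10] on their algorithm ULS: it converges to the optimum of the surrogate, at an explicit rate under the weak learning assumption. This rate, their Theorem 2, is inversely proportional to the least curvature of the generator of the loss and to the squared total weight of the examples. For a balanced loss, features bounded by one and edges at least $\gamma$, it allows $O(1/(\gamma^2\varepsilon^2))$ rounds before the training error falls below $\varepsilon$.

Later work has widened the scope of this bound. Mansour, Nock and Williamson [8] obtain the same order for asymmetric proper losses, and Nock and Mansour [9] treat nonconvex losses under a regularity assumption on the weights. Better rates are known for particular losses. MadaBoost [4] and the logistic booster FilterBoost [2] have bounds of order $1/(\gamma^2\varepsilon)$. Telgarsky [12] proves a geometric rate, with a constant that depends on the sample size for the logistic loss. The closest result that we know of is the sparsity bound of Axiotis and Sviridenko [1] for greedy logistic regression. On data with margin $\gamma$, it amounts to $O(\ln^3(1/\varepsilon)/\gamma^2)$ rounds when the best feature is always selected. The benchmark is the $O(\ln(1/\varepsilon)/\gamma^2)$ rate of AdaBoost [6], whose loss is not balanced.

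We give upper and lower bounds for all smooth balanced losses at once. They cover both classical updates and totally corrective updates [10,13], and do not depend on the sample size. Table 1 displays three cases.

**Table 1.** Order of $\gamma^2$ times the number of rounds. The last two columns are tight.

| Loss | Bound of [8,10] | Classical ULS | Totally corrective ULS |
|---|---|---|---|
| balanced square | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| Matsushita | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |
| logistic | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\ln^2(1/\varepsilon)$ |
| general (Section 3) | $b/(a\varepsilon^2)$ | $b\Lambda(\varepsilon)$ | $I(\varepsilon)$ |

The upper bounds hold for all $\gamma$. The general lower bounds hold when $\gamma$ is below a threshold that depends on the loss and on $\varepsilon$. For totally corrective logistic boosting, we show that an absolute threshold suffices. As in [10], features are real-valued, and the weak learner may return any feature with a large enough edge.

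Section 2 fixes the setting, and Section 3 defines the quantities that govern the rates. Section 4 develops the geometric tools, chiefly a way to slow down a totally corrective walk. Section 5 proves the rates.

## 2 Learning Settings

A sample is a finite multiset of labeled observations, and $\mathbb E$ and $\mathbb P$ refer to the uniform distribution on it. The *mass* of a subset is its probability. Labels are written either $y^*\in\{-1,1\}$ or $y=(1+y^*)/2\in\{0,1\}$. A real-valued classifier $H$ has margin $x\doteq y^*H$ and error $\mathbb P[x\le0]$.

Let $\psi\ge0$ be a convex, differentiable, nonincreasing loss. To classifiers $H_0=0,H_1,\dots$ with margins $x_j$ we attach weights, mean weights and risks:
$$w_j\doteq-\psi'(x_j),\qquad W_j\doteq\mathbb E[w_j],\qquad R_j\doteq\mathbb E[\psi(x_j)].$$

In round $j$, the weak learner supplies a feature $h_j$ with $\|h_j\|_\infty\le1$. Its *edge* is
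$$\gamma_j\doteq|\mathbb E[w_{j-1}y^*h_j]|/W_{j-1}\le 1 .$$
ULS selects a block of features that contains $h_j$, and minimizes the risk over $H_{j-1}$ plus the span of the block. As in [10], the minimum is assumed to be attained. By convexity, a point $H_j$ of this affine space is a minimizer iff
$$\mathbb E[w_jy^*h]=0\quad\text{for every }h\text{ in the span of the block.}\tag{1}$$
The weak learning assumption of [10] bounds the average edge of the block from below, so it provides a member $h_j$ with at least that edge.

A run is *classical* if its blocks are $\{h_j\}$, and *totally corrective* if they are $\{h_1,\dots,h_j\}$. It is *rescaled* if the span of block $j$ always contains $H_{j-1}$. Totally corrective runs are rescaled. So are runs that only fit the two coefficients of $H_{j-1}$ and $h_j$, a device related to re-scale boosting [7].

**Definition 1.** *$N_{\rm cl}(\gamma,\varepsilon)$ is the supremum of the $J$ for which, on some sample, there is a classical run of $J$ rounds whose edges are all at least $\gamma$ and whose classifiers $H_0,\dots,H_{J-1}$ all have error at least $\varepsilon$. $N_{\rm tc}(\gamma,\varepsilon)$ is defined likewise for totally corrective runs.*

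## 3 Balanced Convex Losses

Throughout, the generator $\phi$ is continuous on $[0,1]$, symmetric about $1/2$ and of class $C^3$ on $(0,1)$, with $a\doteq\inf\phi''>0$. The rate of [10] also needs this last condition. Put
$$G\doteq\phi(0)-\phi,\qquad b\doteq G(1/2),\qquad \psi(x)\doteq\max_{u\in[0,1]}\{G(u)-ux\}.\tag{2}$$
Then $\psi/b$ is the balanced convex loss of [10]; the factor $b$ does not affect the runs. When $\phi'$ is bounded, (2) extends the loss affinely to all of $\mathbb R$.

The weight $w(x)=-\psi'(x)$ is the maximizer in (2). It is continuous and nonincreasing, with $w(0)=1/2$, and
$$\psi(x)=G(w(x))-x\,w(x).\tag{3}$$
In particular, $\psi$ is 1-Lipschitz, $R_0=b$, and a classifier with error at least $\varepsilon$ has mean weight at least $\varepsilon/2$.

**Definition 2.** *Let $v\doteq1/\phi''$. For $u>0$ and $0<\varepsilon\le1/2$, set*
$$V(u)\doteq\sup_{0<z\le1/2}v(z)\min\{1,u/z\},\qquad \Lambda(u)\doteq\frac{V(u)}{u^2},$$
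$$I(\varepsilon)\doteq\int_0^{1/2}\Lambda(\max\{u,\varepsilon\})\,G'(u)\,du .$$

Since $v(w(x))=\psi''(x)$ when $0<w(x)<1$, the quantity $V(u)$ measures how much curvature a sample of mean weight $u$ can carry.

The definition shows that $V\le1/a$, that $V$ is nondecreasing, and that $V(u)/u$ is nonincreasing. Hence $\Lambda$ is nonincreasing and $\Lambda(u/2)\le4\Lambda(u)$. By the symmetry of $v$,
$$v(z)\le V(u)\max\{1,z/u\}\qquad\text{for all }z\in(0,1).\tag{4}$$

**Lemma 1.** *For $\varepsilon\le1/4$,*
$$\frac12\ln^2\frac1{2\varepsilon}\le I(\varepsilon)\le b\Lambda(\varepsilon),\qquad\frac1{4\varepsilon}\le b\Lambda(\varepsilon)\le\frac b{a\varepsilon^2}.$$

**Proof:** The upper bounds follow from the monotonicity of $\Lambda$ and from $V\le1/a$. By (4), $\phi''(z)\ge u/(zV(u))$ for $z\ge u$. Therefore
$$G'(u)=\int_u^{1/2}\phi''(z)\,dz\ge\frac u{V(u)}\ln\frac1{2u}.$$
Multiplying by $\Lambda(u)$ and integrating over $[\varepsilon,1/2]$ gives the first lower bound. The second follows from $b=\int_0^{1/2}z\phi''(z)\,dz\ge(1/2-\varepsilon)\varepsilon/V(\varepsilon)$. □

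The entries of Table 1 come from the following computations, where $u\le1/2$.

- For the balanced square loss, $G(u)=u(1-u)$ and $V=1/2$. Thus $I(\varepsilon)=\Theta(1/\varepsilon)$.
- For Matsushita's loss, $G(u)=\sqrt{u(1-u)}$, $v(u)=4(u(1-u))^{3/2}$ and $u\le V(u)\le2u$. Thus $I(\varepsilon)=\Theta(\varepsilon^{-1/2})$.
- For the logistic loss, $G$ is the binary entropy and $V(u)=v(u)=u(1-u)$. Since $G'(u)\le\ln(1/u)$,
$$I(\varepsilon)\le\tfrac12\ln^2(1/\varepsilon)+\ln(1/\varepsilon)+1.\tag{5}$$

By Lemma 1 and (5), the logistic loss minimizes $I(\varepsilon)$ to leading order.

## 4 The Geometry of the Walk

### 4.1 The Progress of a Round

The first step of the next proof is the Bregman–Pythagoras identity of [3,10]. We then use (4) in place of the least curvature.

**Lemma 2.** *In any run, $R_{j-1}-R_j\ge\gamma_j^2/(6\Lambda(W_{j-1}))$.*

**Proof:** Write $W=W_{j-1}$ and $d=|w_j-w_{j-1}|$. For each example, let $g(u)=G(u)-ux_{j-1}$. By (1), $\mathbb E[w_j(x_j-x_{j-1})]=0$, so (3) gives
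$$R_{j-1}-R_j=\mathbb E[g(w_{j-1})-g(w_j)].$$
The function $g$ is maximal at $w_{j-1}$. Between the two weights, (4) gives $1/(-g'')\le V(W)(1+(w_{j-1}+d)/W)$. Strong concavity and the Cauchy–Schwarz inequality yield
$$R_{j-1}-R_j\ge\frac1{2V(W)}\,\mathbb E\!\left[\frac{d^2}{1+(w_{j-1}+d)/W}\right]\ge\frac1{2\Lambda(W)}\cdot\frac{t^2}{2+t},$$
where $t=\mathbb E[d]/W$. By (1) again, $\gamma_jW=|\mathbb E[(w_{j-1}-w_j)y^*h_j]|\le\mathbb E[d]$, so $t\ge\gamma_j$. The claim follows because $t^2/(2+t)$ is increasing and $\gamma_j\le1$. □

In a rescaled run, the gradient is orthogonal to the current classifier. This is a standard tool for corrective methods [11]. Here it ties the risk to the mean weight.

**Lemma 3.** *In a rescaled run, $R_j=\mathbb E[G(w_j)]\le G(W_j)$ for all $j\ge0$.*

**Proof:** We have $\mathbb E[w_jx_j]=0$, trivially for $j=0$ and by (1) afterwards. Apply (3) and Jensen's inequality. □

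### 4.2 Prescribing a Walk

For the lower bounds, we choose the classifiers first and deduce the features.

**Lemma 4.** *Let $H_0=0,H_1,\dots,H_J$ satisfy $H_j\ne H_{j-1}$ on the sample. Put*
$$h_j\doteq\frac{H_j-H_{j-1}}{\|H_j-H_{j-1}\|_\infty},\qquad Q_j\doteq\mathbb E\big[|w_j-w_{j-1}|\,|x_j-x_{j-1}|\big].$$
*The sequence is a classical run if $\mathbb E[w_j(x_j-x_{j-1})]=0$ for all $j$. It is a totally corrective run if $\mathbb E[w_kx_j]=0$ for all $j\le k$. In both cases,*
$$\gamma_j=\frac{Q_j}{\|H_j-H_{j-1}\|_\infty W_{j-1}},\qquad R_{j-1}-R_j\le Q_j.\tag{6}$$

**Proof:** The two conditions are (1) for the respective blocks. Under either one, $Q_j=\mathbb E[w_{j-1}(x_j-x_{j-1})]$, because $w$ is nonincreasing. This gives the edge, and convexity of $\psi$ gives the inequality. □

A *predictor* is a function $p$ of the observation with values in $(0,1)$. It defines the classifier $H=\phi'(p)$, whose weights satisfy $wy^*=y-p$. For predictors, $Q_j=\mathbb E[|p_j-p_{j-1}||H_j-H_{j-1}|]$, and the totally corrective condition reads
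$$\mathbb E[(y-p_k)H_j]=0\qquad(j\le k).\tag{7}$$

Call $p_k$ *calibrated* if $p_k=\mathbb E[y\mid\mathcal F]$ for a partition $\mathcal F$ of the observations on whose cells all earlier classifiers are constant. A calibrated predictor satisfies (7). Its mean weight is $2\mathbb E[p_k(1-p_k)]$, which cannot increase when $\mathcal F$ is refined.

Our samples are built progressively. Replicating the whole sample and appending an attribute to the observations leaves all earlier rounds unchanged. In this way we can add fair coins that are independent of everything else.

We can also split a cell of posterior $\eta$ into cells with any rational posteriors $\eta_-<\eta<\eta_+$ in $(0,1)$. Write $\eta=\pi\eta_++(1-\pi)\eta_-$. The cell of posterior $\eta_+$ receives a fraction $\pi\eta_+/\eta$ of the positive examples and a fraction $\pi(1-\eta_+)/(1-\eta)$ of the negative ones. All masses below are rational, so all samples are finite.

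### 4.3 Slowing Down a Totally Corrective Walk

A refinement can always be learned in one round. We now show that the weak learner can spread it over many rounds by making the predictions fluctuate on a cell that has nothing to learn. This cell ends in its initial state, so it can be reused.

**Lemma 5.** *Suppose that a totally corrective run has reached a calibrated predictor $\eta$ with mean weight $W$. Let $\eta'$ be the posterior for a finer partition, with values in $(0,1)$, and suppose*
$$\Delta\doteq\mathbb E[G(\eta)-G(\eta')]>0.$$
*Let $A$ be a union of cells of the coarser partition, of mass $\mu>0$, on which $\eta=\eta'=z$. For all small enough $\gamma$, the run can be continued to the calibrated predictor $\eta'$ in at least*
$$\frac{\Delta\,\mu\,v(z)}{1350\,\gamma^2W^2}$$
*rounds, each of edge at least $\gamma$. The threshold on $\gamma$ depends only on $\phi$, $z$, $\mu$ and the joint law of $(\eta,\eta')$.*

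**Proof:** *Parameters.* Put $\kappa=\phi''(z)$ and $f(u)=u(\phi'(z+u)-\phi'(z))$. Then $f(0)=f'(0)=0$ and $f''(0)=2\kappa$. Fix $r>0$ such that, for $|u|\le2r$,
$$z+u\in(0,1),\qquad\kappa\le f''(u)\le4\kappa,\qquad\kappa/2\le\phi''(z+u)\le2\kappa.$$
Let $D=\eta'-\eta$. For an integer $n$, define
$$S(\theta)\doteq\tfrac1n\,\mathbb E[D\,\phi'(\eta'-\theta D)],\qquad0\le\theta\le1.$$
Since $\mathbb E[D\mid\eta]=0$, we have $S(1)=0$. Moreover $\int_0^1S=\Delta/n$, and $S'\le-\sigma$ with $\sigma\doteq a\mathbb E[D^2]/n>0$.

Fix $n$ so large that $S(0)\le\mu\kappa r^2/4$, and fix $\theta_*\in(0,1)$ with $\int_{\theta_*}^1S\ge\Delta/(2n)$. Finally, set
$$s\doteq15\gamma W/\mu .$$
We take $\gamma$ small, so that in particular $s\le r$. All constants and $O(\cdot)$ terms below depend only on the data listed in the statement.

Cut the sample into $n$ pieces using an independent uniform attribute. Let $\eta^{(i)}$ equal $\eta'$ on the first $i$ pieces and $\eta$ on the others. It is the posterior when the finer partition is revealed on those pieces only. We go from $\eta^{(i-1)}$ to $\eta^{(i)}$ for $i=1,\dots,n$ in turn. Fix $i$ and write $D_i=\eta^{(i)}-\eta^{(i-1)}$.

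*The walk.* Start from $\theta_0=1$ and $U_0=0$. With fresh fair signs $\xi_k$, define
$$U_k=\frac{\theta_k}{\theta_{k-1}}U_{k-1}+Z_k,\qquad Z_k=s\,\xi_k\,1_{A\cap\{|U_{k-1}|\le r\}},$$
$$p_k=\eta^{(i)}-\theta_kD_i+U_k.$$
Here $\theta_k\in(0,\theta_{k-1}]$ is chosen so that
$$\mathbb E[f(U_k)]=\theta_kS(\theta_k).\tag{8}$$
We stop as soon as $\theta_k\le\theta_*$. By induction, $U_k$ vanishes off $A$, has mean zero, and satisfies $|U_k|\le r+s\le2r$.

Equation (8) holds for $k=0$. Suppose it holds for $k-1$, with $\theta_{k-1}>\theta_*$, and let
$$F(\theta)=\mathbb E\big[f\big((\theta/\theta_{k-1})U_{k-1}+Z_k\big)\big]-\theta S(\theta).$$
Jensen's inequality gives $F(\theta_{k-1})\ge0$. We have $f''\le4\kappa$, and $f(tu)\le tf(u)$ for $t\in[0,1]$. Hence, for $0<\theta\le\theta_{k-1}$,
$$F(\theta)\le2\mu\kappa s^2+\theta S(\theta_{k-1})-\theta S(\theta)\le2\mu\kappa s^2-\sigma\theta(\theta_{k-1}-\theta).$$
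Put $C=4\mu\kappa/(\sigma\theta_*)$. Once $Cs^2\le\theta_*/2$, we get $F(\theta_{k-1}-Cs^2)\le0$. So (8) has a solution with
$$0\le\theta_{k-1}-\theta_k\le Cs^2,\qquad\theta_k\ge\theta_*/2.\tag{9}$$

*Orthogonality.* The posterior given all attributes used so far is $\eta^{(i)}$. Condition (7) therefore asks that $e_k\doteq U_k-\theta_kD_i$ be orthogonal to the current classifier and to all earlier ones. This holds for $k=0$, because $p_0=\eta^{(i-1)}$ is calibrated. Next,
$$e_k=(\theta_k/\theta_{k-1})\,e_{k-1}+Z_k .$$
Both terms are orthogonal to all earlier classifiers: the first by induction, the second because $\xi_k$ is fresh. Finally, $U_k$ has mean zero and its support is disjoint from that of $D_i$. Thus
$$\mathbb E[e_k\phi'(p_k)]=\mathbb E[f(U_k)]-\theta_kS(\theta_k)=0 .$$

*Edges.* From (8) and $f(u)\ge\kappa u^2/2$,
$$\mathbb P[|U_{k-1}|>r]\le2S(0)/(\kappa r^2)\le\mu/2.$$
So $|Z_k|=s$ on a set of mass between $\mu/2$ and $\mu$, and $Z_k=0$ elsewhere. By (9), $p_k-p_{k-1}=Z_k+O(s^2)$ uniformly. All predictions stay in a fixed compact subset of $(0,1)$. For small $s$, it follows that
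$$\|H_k-H_{k-1}\|_\infty\le3\kappa s,\qquad\mu\kappa s^2/5\le Q_k\le3\mu\kappa s^2.\tag{10}$$
The mean weight $\mathbb E|y-p|$ is affine in $p$, and
$$p_k=\theta_k\eta^{(i-1)}+(1-\theta_k)\eta^{(i)}+U_k .$$
The last term contributes $(1-2z)\mathbb E[U_k]=0$, so the mean weight is at most $W$. By (6) and (10), every edge is at least $\mu s/(15W)=\gamma$.

*Duration.* The set $A$ always contributes $2\mu z(1-z)$ to the mean weight. By Lemma 2, each round therefore lowers the risk by at least a fixed positive amount, and the walk stops.

By Lemma 3 and the symmetry of $G$, the risk of $p_k$ is $\mathbb E[G(p_k)]$. Its part on $A$ is at most the initial value $\mu G(z)$, by Jensen's inequality. Its part off $A$ has dropped by $\int_{\theta_k}^1S$, which is at least $\Delta/(2n)$ when the walk stops. By (6) and (10), this takes at least $\Delta/(6n\mu\kappa s^2)$ rounds.

One more round jumps to the calibrated predictor $\eta^{(i)}$. In this round $Q\ge a(\theta_*/2)^2\mathbb E[D_i^2]$, by (9), and the classifier changes by $O(1)$ in sup norm. Its edge thus exceeds $\gamma$ when $\gamma$ is small. The $n$ pieces together take at least $\Delta/(6\mu\kappa s^2)$ rounds, which is the stated number. □

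## 5 Applications on Linear Separators

### 5.1 Guaranteed Rates

The following theorem sharpens the rate of [10].

**Theorem 1.** *Consider $J$ rounds of ULS in which $W_0,\dots,W_{J-1}\ge\varepsilon/2$. Whatever the blocks,*
$$\sum_{j=1}^J\gamma_j^2\le24\,b\Lambda(\varepsilon).$$
*If the run is rescaled, then*
$$\sum_{j=1}^J\gamma_j^2\le24\,I(\varepsilon).$$
*In particular, $N_{\rm cl}(\gamma,\varepsilon)\le24b\Lambda(\varepsilon)/\gamma^2$ and $N_{\rm tc}(\gamma,\varepsilon)\le24I(\varepsilon)/\gamma^2$.*

**Proof:** For the first bound, sum Lemma 2, using $\Lambda(W_{j-1})\le4\Lambda(\varepsilon)$ and $R_0=b$.

For the second, define $r_j\in[0,1/2]$ by $G(r_j)=R_j$. This sequence is nonincreasing, and $W_j\ge r_j$ by Lemma 3. For $u\le r_{j-1}$, we thus have $\Lambda(W_{j-1})\le4\Lambda(\max\{u,\varepsilon\})$. Lemma 2 now gives
$$\gamma_j^2\le6\Lambda(W_{j-1})\int_{r_j}^{r_{j-1}}G'(u)\,du\le24\int_{r_j}^{r_{j-1}}\Lambda(\max\{u,\varepsilon\})\,G'(u)\,du.$$
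Summing over $j$ completes the proof. □

The rest of the section shows that neither bound can be improved, for any $\phi$.

### 5.2 Totally Corrective Boosting

**Theorem 2.** *There is a universal $c>0$ with the following property. For every $\phi$ and every $\varepsilon\le1/8$, there is $\gamma_0>0$ such that, for all $\gamma\le\gamma_0$,*
$$c\,\frac{I(\varepsilon)}{\gamma^2}\le N_{\rm tc}(\gamma,\varepsilon)\le24\,\frac{I(\varepsilon)}{\gamma^2}.$$

**Proof:** Only the lower bound remains. Rounding $\varepsilon$ up to a power of two divides $I$ by at most 4. So let $u_l=2^{-l}$ and $\varepsilon=u_L$, with $L\ge3$. Define
$$\rho_l=\frac{V(u_l)}{u_l},\qquad d_l=\frac{G(u_l)-G(u_{l+1})}{u_l}\quad(l<L),\qquad d_L=\frac{G(u_L)}{u_L}.$$
The sequence $(\rho_l)$ is nondecreasing, and so is $(d_l)$ by concavity of $G$. Let $K=\lfloor(L-1)/2\rfloor$. Cutting the integral at the points $u_l$ and then pairing consecutive terms gives
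$$I(\varepsilon)\le4\sum_{l=1}^L\rho_ld_l\le8\sum_{k=0}^K\rho_{L-2k}\,d_{L-2k}\le8\sum_{k=0}^K\rho_{L-2k}\,d_{L-k}.\tag{11}$$

For $0\le k\le K$, choose a rational $z_k\in(0,1/2]$ that achieves at least half of the supremum defining $V(u_{L-2k})$. Put $\mu_k=2^{-k-3}\min\{1,u_{L-2k}/z_k\}$. Then
$$\sum_k\mu_k\le\frac14,\qquad\mu_kz_k\le\frac{u_{L-k}}8,\qquad\mu_kv(z_k)\ge\frac{u_{L-k}\,\rho_{L-2k}}{16}.\tag{12}$$

The first round moves to the calibrated predictor of a partition with the following cells:

- a cell of mass $2\varepsilon$ and posterior $1/2$, whose posterior is never refined, and which keeps the error at least $\varepsilon$;
- cells $A_k$ of mass $\mu_k$ and posterior $z_k$, for $0\le k\le K$;
- a remaining cell $B$, of mass at least $1/2$ and posterior $u_{L-K}$.

We then perform stages $k=K,K-1,\dots,0$. Write $l=L-k$. When stage $k$ begins, the posteriors on $B$ lie in $\{u_l,1-u_l\}$. If $k>0$, we refine them to $\{u_{l+1},1-u_{l+1}\}$. If $k=0$, we refine them to $\{u_*,1-u_*\}$, for a rational $u_*\in(0,\varepsilon)$ with $G(u_*)\le G(\varepsilon)/2$. In both cases $\Delta\ge u_ld_l/4$. We carry out this refinement by Lemma 5, with $A=A_k$. Afterwards, if $z_k>\varepsilon$, one further round refines the posteriors on $A_k$ to $\{\varepsilon,1-\varepsilon\}$.

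When stage $k$ begins, $\min\{\eta,1-\eta\}\le u_l$ on $B$ and on the cells $A_{k'}$ already used. By (12), the mean weight is then at most
$$2\,\mathbb E[\min\{\eta,1-\eta\}]\le2\Big(u_l+\varepsilon+\sum_{k'\le k}\mu_{k'}z_{k'}\Big)\le5u_l.$$
Lemma 5 and (12) show that the stage lasts at least $c'\rho_{L-2k}d_{L-k}/\gamma^2$ rounds, for a universal $c'>0$.

The number of stages and the thresholds of Lemma 5 do not depend on $\gamma$. By (6), the first round and the rounds that refine the cells $A_k$ have positive edges that do not depend on $\gamma$ either. So all edges are at least $\gamma$ when $\gamma$ is small, and (11) concludes. □

Thus, in this regime, refitting all coefficients is in the worst case only a constant factor faster than fitting those of $H_{j-1}$ and $h_j$. With Lemma 1, the theorem also shows that no $\phi$ gives totally corrective ULS a rate of $O(\ln(1/\varepsilon)/\gamma^2)$.

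### 5.3 Classical Boosting

Without rescaling, Lemma 3 fails: a few examples with very negative margins can hold much of the risk and little of the weight. Zhang and Yu [14] noted that such nearly linear tails obstruct convergence proofs. We use them to build slow runs.

**Theorem 3.** *There is a universal $c>0$ with the following property. For every $\phi$ and every $\varepsilon\le1/8$, there is $\gamma_0>0$ such that, for all $\gamma\le\gamma_0$,*
$$c\,\frac{b\Lambda(\varepsilon)}{\gamma^2}\le N_{\rm cl}(\gamma,\varepsilon)\le24\,\frac{b\Lambda(\varepsilon)}{\gamma^2}.$$

**Proof:** As before, we may assume that $\varepsilon$ is a power of two. Choose a rational $z\in(0,1/2)$ that achieves at least half of the supremum defining $V(\varepsilon)$. Put $\mu=\min\{1,\varepsilon/z\}/8$ and $s=2\gamma\varepsilon/\mu$, so that $\mu v(z)\ge V(\varepsilon)/16$. Choose $u_*\in(0,\varepsilon]$ with $G(u_*)\le b/8$.

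The sample has four groups of identical examples: $C$ of mass $\varepsilon$, $A_+$ and $A_-$ of mass $\mu/2$ each, and the remainder $B$. We prescribe their margins and apply Lemma 4.

*Moving the risk to $C$.* In $n$ equal increments, raise the margins of $A_\pm$ from $0$ to $G'(z\pm s)$, and that of $B$ from $0$ to $G'(u_*)$. For small $s$, these targets are positive and bounded by some $X$ independent of $s$. In each round, lower the margin of $C$ so that $\mathbb E[w_j(x_j-x_{j-1})]=0$. The weight of $C$ is at least $1/2$ and the other weights are at most $1/2$. By continuity, a decrement of at most $X/(\varepsilon n)$ therefore suffices.

Each weight moves monotonically, by at most $1/2$ in total. By (6), the risk drops by at most $X/(2\varepsilon n)$. Fix $n$ so that this is at most $b/4$. The contribution of $B$ to $Q_j$ bounds the $n$ edges from below independently of $s$. At the end, the groups other than $C$ contribute at most $G(u_*)+\mu b\le b/4$ to the risk. So $C$ contributes at least $b/2$.

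*Releasing the risk.* Let $\delta=G'(z-s)-G'(z+s)$, which is at most $3s/v(z)$ for small $s$. Each further round exchanges the margins of $A_+$ and $A_-$, which contributes $-\mu s\delta$ to $\mathbb E[w_j(x_j-x_{j-1})]$. To compensate, raise the margin $x$ of $C$ by a solution $t$ of
$$\varepsilon\,t\,w(x+t)=\mu s\delta .$$
As long as $C$ contributes at least $b/4$ to the risk, we have $\psi(x)\ge2b$, and hence $x\le-b$. For small $\gamma$, there is then a solution with $0<t\le2\mu s\delta/\varepsilon\le\min\{b,\delta\}$.

The mean weight is at most $\varepsilon+\mu z+u_*\le3\varepsilon$. By (6), the edge is at least $2\mu s/(3\varepsilon)\ge\gamma$. The contribution of $C$ to the risk drops in each round by at most
$$\varepsilon t\le6\mu s^2/v(z)\le384\gamma^2/\Lambda(\varepsilon).$$
So this phase lasts at least $b\Lambda(\varepsilon)/(1536\gamma^2)$ rounds. The margin of $C$ is never positive, so the error is always at least $\varepsilon$. □

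### 5.4 The Logistic Loss

For the optimal loss, the threshold on $\gamma$ need not depend on $\varepsilon$. The proof uses votes that are independent given the label, a classical source of lower bounds in boosting [5]. We let them abstain on confident predictions.

**Theorem 4.** *There are universal $c,\varepsilon_0>0$ such that, for the logistic loss, all $\gamma\le1/100$ and all $\varepsilon\le\varepsilon_0$,*
$$c\,\frac{\ln^2(1/\varepsilon)}{\gamma^2}\le N_{\rm tc}(\gamma,\varepsilon)\le12\,\frac{(2+\ln(1/\varepsilon))^2}{\gamma^2}.$$

**Proof:** The upper bound follows from Theorem 1 and (5).

Choose a rational $t\in[8\gamma,9\gamma]$, and put
$$\delta=\ln\frac{1+t}{1-t}\in[2t,3t],\qquad\lambda=\delta\lceil1/\delta\rceil\in[1,2],\qquad q_l=\frac1{1+e^{l\lambda}}.$$
All predictors will be calibrated, so (7) holds and $H$ is the posterior log-odds. The numbers $e^\delta$ and $q_l$ are rational. The first round moves to $|H|=8\lambda$, with edge $1-2q_8>\gamma$.

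Phase $l\ge8$ starts with $|H|=l\lambda$, so its mean weights are at most $2q_l$. Call an observation *active* if $|H|<(l+1)\lambda$. In each of $n=\lfloor l/(2\delta^2)\rfloor$ rounds, reveal on the active observations a fresh sign $\zeta$, equal to $y^*$ with probability $(1+t)/2$. By Bayes' rule, $H$ changes by $\delta\zeta$ there. The edge of such a round is
$$\frac{2t\,\mathbb E[p(1-p)1_{\rm active}]}W=\frac{t\,\mathbb E[w\,1_{\rm active}]}W.\tag{13}$$
A closing round reveals only the side on which this walk, if continued, would reach $|H|=(l+1)\lambda$. This splits the posteriors into $\{q_{l+1},1-q_{l+1}\}$.

Let $\mathcal E$ be the event that the margin starts the phase at $-l\lambda$, stays negative during the $n$ rounds, and ends at $+(l+1)\lambda$. The first condition has probability $q_l$. Conditionally on it, we have two estimates.

- Since $e^{-x}$ is a martingale, the margin ever reaches $-(l+1)\lambda$ with probability at most $e^{-\lambda}\le e^{-1}$.
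- Over $n$ steps, the unstopped walk has drift $n\delta t\le l/4$ and variance at most $l/2$. By Kolmogorov's inequality, it reaches $0$ within these steps with probability at most $8/(9l)\le1/9$.

Hence $\mathbb P[\mathcal E]\ge q_l/2$. On $\mathcal E$, the example is active and has weight at least $1/2$ during the $n$ rounds. So (13) is at least $t/8\ge\gamma$.

In the closing round, $H$ changes by at most $2(l+1)\lambda$ everywhere. On $\mathcal E$, it changes by at least $(l+1)\lambda$, and the weight changes by at least $1/4$. By (6), the edge is at least $1/32>\gamma$.

During phase $l$, all posteriors lie in $[q_{l+1},1-q_{l+1}]$. The error is thus at least $q_{l+1}$, which is at least $\varepsilon$ whenever $2(l+1)\le\ln(1/(2\varepsilon))$. The phase has $n+1\ge l/(2\delta^2)$ rounds, and $\delta\le27\gamma$. Summing over these phases proves the lower bound. □

For the logistic loss, rescaling the current classifier therefore improves the worst-case dependence on $\varepsilon$ from $1/\varepsilon$ to $\ln^2(1/\varepsilon)$, and refitting all the coefficients does not improve it further.

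## References

1. Axiotis, K., Sviridenko, M.: Gradient descent converges linearly for logistic regression on separable data. In: ICML (2023)
2. Bradley, J.K., Schapire, R.E.: FilterBoost: regression and classification on large datasets. In: NIPS 20 (2007)
3. Collins, M., Schapire, R.E., Singer, Y.: Logistic regression, AdaBoost and Bregman distances. In: COLT, pp. 158–169 (2000)
4. Domingo, C., Watanabe, O.: MadaBoost: a modification of AdaBoost. In: COLT (2000)
5. Freund, Y.: Boosting a weak learning algorithm by majority. Information and Computation 121, 256–285 (1995)
6. Freund, Y., Schapire, R.E.: A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. Syst. Sci. 55, 119–139 (1997)
7. Lin, S., Wang, Y., Xu, L.: Re-scale boosting for regression and classification. arXiv:1505.01371 (2015)
8. Mansour, Y., Nock, R., Williamson, R.C.: What killed the convex booster? arXiv:2205.09628 (2022)
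9. Nock, R., Mansour, Y.: How to boost any loss function. arXiv:2407.02279 (2024)
10. Nock, R., Nielsen, F.: Intrinsic geometries in learning. In: ETVC 2008, LNCS 5416, pp. 175–215. Springer (2009)
11. Shalev-Shwartz, S., Srebro, N., Zhang, T.: Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim. 20, 2807–2832 (2010)
12. Telgarsky, M.: A primal-dual convergence analysis of boosting. J. Mach. Learn. Res. 13, 561–606 (2012)
13. Warmuth, M., Liao, J., Rätsch, G.: Totally corrective boosting algorithms that maximize the margin. In: ICML, pp. 1001–1008 (2006)
14. Zhang, T., Yu, B.: Boosting with early stopping: convergence and consistency. Ann. Statist. 33, 1538–1579 (2005)
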